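\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\rep}[1]{\langle #1\rangle}
\newcommand{\minsum}{\textsc{Min-Sum}}
\newcommand{\minmax}{\textsc{Min-Max}}
\newcommand{\greedy}{\textsc{Greedy Min-Sum}}

\title{Must the Majority Win?\\ Strategyproof and Efficient Temporal Voting Over Public Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

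\begin{document}
\maketitle

\begin{abstract}
In temporal voting over public chores, selecting a least-disapproved project at each timestep is strategyproof and Pareto optimal, but it may burden the same minority forever. We show that there is essentially no alternative. Every deterministic mechanism that is anonymous, strategyproof and Pareto optimal, and is unaffected by appending a timestep with no disapprovals, selects the least-disapproved project at every timestep where that project is unique. This holds for any number of agents and projects, and does not assume that timesteps are decided independently. For deterministic mechanisms, strategyproofness and Pareto optimality alone yield fixed weights such that agents holding more than half of the weight are never overruled, except at a number of timesteps bounded in terms of the number $n$ of agents. Finally, we allow randomization and drop efficiency, and show that the best strategyproof approximation of the \minmax{} objective, measured by the largest expected disutility, is exactly $(n+1)/2$ over unbounded horizons.
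\end{abstract}

\section{Introduction}

A town council has to choose a site for its night market in every week of the coming year. The town benefits wherever the market is held, but those who live next to it endure the noise. The council therefore asks residents which sites they object to in which weeks. Its simplest option is to pick, each week, the site with the fewest objections. Nobody then has a reason to lie, and no other schedule helps one resident without hurting another. However, a small neighborhood may end up hosting the market every single week.

Elkind, Neoh, and Teh~\cite{ENT25} formalized this setting as \emph{temporal voting over public chores}. They showed that the rule above, \greedy{}, is strategyproof, whereas minimizing the largest disutility (\minmax{}) is not. They also asked whether weaker forms of strategyproofness are compatible with \minmax{}. Between these two objectives lie many possible compromises. A mechanism could rotate priorities, compensate agents for their losses, or limit how often a group is outvoted. The prospect of such compromises is the main reason for considering many decisions together \cite{Lackner20}.

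This leads to our question: can a strategyproof and efficient mechanism use the presence of many timesteps to spread the burden at all?

We show that, for deterministic mechanisms that treat agents equally and ignore timesteps without objections, it cannot, except at timesteps that are tied. The obstacle is therefore not specific to \minmax{}, or to any other particular notion of fairness.

\subsection{Our Contributions}

In Section~\ref{sec:main}, we prove our main result (Theorem~\ref{thm:main}). Consider a deterministic, anonymous, strategyproof and Pareto optimal mechanism for $n$ agents. On every instance with at least $n$ \emph{idle} timesteps (those at which nobody disapproves anything), it selects the least-disapproved project at each timestep where this project is unique. If appending an idle timestep does not affect the mechanism, this holds on all instances. Thus, these axioms characterize \greedy{} up to tied timesteps. With two projects, or for online mechanisms, they force a \minsum{} outcome on every instance.

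In Section~\ref{sec:drop}, we examine the two auxiliary assumptions. Without anonymity or idle timesteps, every deterministic strategyproof and Pareto optimal mechanism still obeys a fixed weighted majority at all but $f(n)$ timesteps (Theorem~\ref{thm:weights}). Hence, for $n\ge3$, no such mechanism guarantees each agent her way in a positive fraction of a long horizon. We also show that Theorem~\ref{thm:main} is false without idle timesteps, but that with two projects at most $3^n$ timesteps of any instance can be exceptions.

In Section~\ref{sec:price}, we drop efficiency and allow randomization. We show that the optimal strategyproof approximation ratio for \minmax{}, in terms of the largest expected disutility and over all horizons, is $(n+1)/2$. Even if agents are allowed to gain a factor $\rho$ by lying, the ratio is at least $1+\frac{n-1}{2\rho}$. This answers the question of Elkind \emph{et al.}~\cite{ENT25} negatively for constant-factor relaxations of strategyproofness.

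Our axioms depend only on how agents rank outcomes. The results of Sections~\ref{sec:main} and~\ref{sec:drop} therefore also apply to temporal voting with approval ballots, where \greedy{} is approval voting.

\subsection{Related Work}

\paragraph{Temporal Voting}
The closest result is due to Lackner, Maly, and Nardi~\cite{LMN23}. They show that, among Thiele rules, ordered weighted averaging rules, and their sequential variants, only the utilitarian rule cannot be manipulated by free-riding. We reach a conclusion of the same kind from axioms, with no restriction on the form of the mechanism. Elkind \emph{et al.}~\cite{ENT24,ENT25} prove that the egalitarian objectives are manipulable. Chandak \emph{et al.}~\cite{CGP24} observe that conflicts between proportionality and strategyproofness, which go back to Peters~\cite{Peters18}, carry over to temporal voting. Borodin and Lueger~\cite{BL26} note that no characterization of strategyproof temporal rules is known, and give a strategyproof rule that is proportional up to an additive constant. By Theorem~\ref{thm:weights}, such a guarantee cannot be combined with Pareto optimality in our model.

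\paragraph{Voting on Multiple Issues}
May~\cite{May52} characterized majority rule for a single issue. For several binary issues, Barber\`a \emph{et al.}~\cite{BSZ91} show that strategyproof onto rules on the domain of all separable preferences decide each issue separately. For separable weak orders, Ju~\cite{Ju05} characterizes plurality-like rules by strategyproofness, anonymity, a restricted form of efficiency, and two variable-agenda axioms. Our condition on idle timesteps is in the spirit of his dummy independence. Hortala-Vallve~\cite{HV10} studies the limits of linking decisions when agents have cardinal intensities. In these models, an agent may care far more about one issue than about another. In ours all timesteps count equally, so strategyproofness imposes far fewer constraints, and these results do not apply. In the last step of Theorem~\ref{thm:weights}, we use the classical duality between weights and trades \cite{TZ92}.

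\paragraph{Truthful Scheduling}
The ratio $(n+1)/2$ also arises in scheduling, both for a single task without payments when machines are bound by their declarations \cite{Kou14}, and for fractional or randomized mechanisms with payments \cite{ACKKS26,WXZ26}. Those results concern private tasks with real-valued costs. Our lower bound uses only costs in $\{0,1\}$ and relies on the chores being public.

\section{Preliminaries}

We use the model of Elkind \emph{et al.}~\cite{ENT25}. There is a set $N=[n]$ of \emph{agents}, a set $P=\{p_1,\dots,p_m\}$ of $m\ge2$ \emph{projects}, and a set $T=[\ell]$ of \emph{timesteps}. Agent $i$ submits a \emph{report} $\bD_i=(D_{ik})_{k\in T}$, where $D_{ik}\subseteq P$ is the set of projects she disapproves at timestep $k$. She \emph{approves} the remaining projects. A \emph{profile} $\cD$ lists one report per agent. An \emph{outcome} is a vector $\bo\in P^T$, and its \emph{disutility} under $\bD_i$ is
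\[
d(\bD_i,\bo)=|\{k\in T: o_k\in D_{ik}\}|.
\]
Agents prefer outcomes with lower disutility. A \minsum{} outcome minimizes the total disutility, and a \minmax{} outcome minimizes the largest disutility.

A \emph{mechanism} for $(N,P,T)$ maps each profile to an outcome. Mechanisms are deterministic until Section~\ref{sec:price}. \greedy{} selects a project with the fewest disapprovals at each timestep, breaking ties lexicographically.

\begin{definition}
A mechanism $\M$ is
\begin{itemize}
\item \emph{strategyproof} (SP) if $d(\bD_i,\M(\cD))\le d(\bD_i,\M(\cD_{-i},\bD'_i))$ for all $\cD$, $i$ and $\bD'_i$;
\item \emph{Pareto optimal} (PO) if, for every $\cD$, no outcome is weakly preferred to $\M(\cD)$ by all agents and strictly preferred by some agent;
\item \emph{anonymous} if permuting the agents' reports never changes the outcome.
\end{itemize}
\end{definition}

Agent $i$ \emph{insists on} $p$ at timestep $k$ if $D_{ik}=P\setminus\{p\}$, and \emph{abstains} if $D_{ik}=\varnothing$. A timestep is \emph{idle} if all agents abstain. A project is the \emph{clear winner} at a timestep if it has strictly fewer disapprovals than every other project.

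A \emph{variable-horizon mechanism} consists of one mechanism for each $\ell$, with $N$ and $P$ fixed. It is SP, PO or anonymous if each of its members is. It \emph{ignores idle timesteps} if appending an idle timestep never changes the earlier decisions. It is \emph{online} if this holds for appending an arbitrary timestep. \greedy{} has all five properties: it is SP by \cite{ENT25}, and the others are immediate.

We write $\rep{\bo}$ for the report that insists on $o_k$ at every timestep $k$. The disutility of $\bz$ under $\rep{\bo}$ is the Hamming distance $\delta(\bo,\bz)$. We will often use the following standard consequence of strategyproofness.

\begin{lemma}\label{lem:bloc}
Let $\M$ be SP. Suppose that $\cD$ and $\cD'$ agree outside a set $B$ of agents, and that all members of $B$ report $\bD$ in $\cD$. Then $d(\bD,\M(\cD))\le d(\bD,\M(\cD'))$.
\end{lemma}
\begin{proof}
Change the reports of $B$ one at a time. Each step is a misreport by an agent whose report was $\bD$, so it cannot decrease the disutility under $\bD$.
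\end{proof}

We refer to the two ways of reading this lemma as follows.
\begin{description}
\item[(B1)] Agents who share a report cannot gain by jointly leaving it.
\item[(B2)] If some agents switch to a common report, then under that report the new outcome is at least as good as the old one. In particular, if the outcome is $\bo$ and some agents switch to $\rep{\bo}$, it remains $\bo$.
\end{description}
We also need two facts about an outcome $\bz$ that is within distance $1$ of both $\bu$ and $\bv$.
\begin{description}
\item[(H1)] If $\bu$ and $\bv$ differ at exactly one timestep, then $\bz$ agrees with them at all other timesteps.
\item[(H2)] If they differ at exactly two timesteps, then $\bz$ agrees with $\bu$ at one of these, with $\bv$ at the other, and with both everywhere else.
\end{description}
Both hold because a timestep at which $\bu$ and $\bv$ differ contributes at least $1$ to $\delta(\bu,\bz)+\delta(\bv,\bz)\le2$, while any other timestep contributes $0$ or $2$.

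\section{Characterizing \minsum{}}\label{sec:main}

If a minority wins at one timestep, efficiency requires it to win certain ties at other timesteps as well. Anonymity and strategyproofness, however, do not let it win all of them. As a warm-up, we apply this idea to online mechanisms.

\begin{proposition}\label{prop:online}
An online mechanism that is anonymous, SP and PO always returns a \minsum{} outcome.
\end{proposition}
\begin{proof}
Suppose that $p$ is selected at timestep $k$, although $q$ has fewer disapprovals. Let $G$ consist of the agents who approve $p$ but not $q$ at $k$, and let $C$ consist of those who approve $q$ but not $p$. Then $|C|>|G|$, and $G\ne\varnothing$ by PO. Choose $B\subsetneq C$ with $|B|=|G|$. Replace the timesteps after $k$ by $L=2nk+1$ new ones, at which $G$ insists on a project $x$, the set $B$ insists on a project $y\neq x$, and everyone else abstains. By PO, each new timestep selects $x$ or $y$.

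Suppose first that $G\cup B$ abstains during the first $k$ timesteps. Exchanging $x$ and $y$ then only permutes the reports. By anonymity, we can name these projects so that $y$ is selected at $L/2$ or more of the new timesteps. Now restore the original reports for the first $k$ timesteps, one agent at a time. By SP, restoring a member of $G$ cannot decrease the number of new timesteps that select $y$, and restoring a member of $B$ decreases it by at most $k$.

In the end, $y$ is selected at some new timestep. Since the mechanism is online, $p$ is selected at $k$. Replacing these two decisions by $x$ and $q$, respectively, benefits $C\setminus B$ and leaves all other disutilities unchanged. This contradicts PO.
\end{proof}

A general mechanism sees the whole profile, and may revise its decision at $k$ as soon as we add a tie elsewhere. It may charge an agent at one timestep for a win at another, and it may let an agent choose between outcomes that matter only to others. Thus, simplifying a counterexample can destroy it. Our main result shows that none of this freedom helps.

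\begin{theorem}\label{thm:main}
Let $\M$ be an anonymous, SP and PO mechanism. On every profile with at least $n$ idle timesteps, $\M$ selects the clear winner at every timestep that has one.
\end{theorem}

Appending $n$ idle timesteps to an arbitrary profile gives the following.

\begin{corollary}\label{cor:main}
An anonymous, SP and PO variable-horizon mechanism that ignores idle timesteps agrees with \greedy{} at every timestep that has a clear winner. If $m=2$, it always returns a \minsum{} outcome.
\end{corollary}

In the rest of this section, we fix $\M$ as in Theorem~\ref{thm:main}. For $U\subseteq T$, let $\M_U$ be the mechanism for the timesteps $U$ that makes all other timesteps idle, runs $\M$, and keeps the decisions in $U$. It is again anonymous, SP and PO.

A profile on $U$ is \emph{clear} if every timestep of $U$ has a clear winner. Its \emph{target} $\bo^*$ is the outcome formed by these winners, and an agent is \emph{loyal} if she reports $\rep{\bo^*}$. A \emph{failure} on $U$ is a clear profile on which $\M_U$ does not return the target. If there is a failure on $U$, let $h(U)$ be the largest number of loyal agents in one. By PO, $h(U)<n$. We will show that $h(U)$ strictly increases whenever a timestep is added to $U$, which cannot happen $n$ times.

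Two observations about a timestep with clear winner $q$ will be useful.
\begin{description}
\item[(C1)] Project $q$ remains the clear winner if an agent switches to insisting on $q$, or if an agent who disapproves $q$ enlarges her disapproval set.
\item[(C2)] Suppose that the agents in $H$ insist on $q$, and that fewer agents outside $H$ disapprove $p$ than $q$. If $H$ switches to insisting on $p$, then $p$ becomes the clear winner.
\end{description}
For (C1), note that the lead of $q$ over any other project does not decrease. For (C2), note that the count of $p$ drops below the former count of $q$, and no other count decreases.

\subsection{Simplifying a Failure}

First, we remove all ties.

\begin{lemma}\label{lem:ties}
If $\M_U$ does not select the clear winner at some timestep of some profile, then there is a failure on $U$.
\end{lemma}
\begin{proof}
Let $\bo$ be the outcome, and let $q\ne o_k$ be the clear winner at $k$. By PO, some agent $s$ approves $o_k$ but not $q$ at $k$. For each $a\in U\setminus\{k\}$, let $y_a$ be a project with the fewest disapprovals from $N\setminus\{s\}$ at $a$, choosing $y_a=o_a$ if possible. Let $s$ switch to insisting on $o_k$ at $k$, and to approving exactly $\{o_a,y_a\}$ at each $a\ne k$.

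Under her new report $\bo$ has disutility $0$, so $o_k$ is still selected at $k$ by (B2). By (C1), $q$ is still the clear winner at $k$. At $a\ne k$, the project $y_a$ is now the clear winner. Indeed, any other project is either disapproved by $s$, or equals $o_a$ and has more disapprovals from $N\setminus\{s\}$ than $y_a$ does. Hence, the new profile is a failure.
\end{proof}

Next, we confine the failure to one timestep without losing any loyal agents.

\begin{lemma}\label{lem:normal}
Suppose that there is a failure on $U$. Then there is one, with target $\bo^*$, outcome $\bo$, and set $H$ of loyal agents, such that $|H|=h(U)$ and
\begin{enumerate}
\item[(a)] $\bo$ and $\bo^*$ differ at exactly one timestep;
\item[(b)] there is a set $S\subseteq N\setminus H$ with $1\le|S|<|H|$ whose members report $\rep{\bo}$, and all agents outside $H\cup S$ are indifferent between $\bo$ and $\bo^*$.
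\end{enumerate}
\end{lemma}
\begin{proof}
Among failures with $h(U)$ loyal agents, choose one that minimizes $\delta(\bo,\bo^*)$. If an agent $j\notin H$ switches to $\rep{\bo^*}$, then by (C1) the profile remains clear with target $\bo^*$. It now has more than $h(U)$ loyal agents, so the outcome becomes $\bo^*$. By SP, every agent outside $H$ therefore weakly prefers $\bo$ to $\bo^*$.

Since $\bo^*$ is the unique \minsum{} outcome, some agent strictly prefers it to $\bo$, so $H\neq\varnothing$. By PO, some agent strictly prefers $\bo$, and she is outside $H$. Thus, the total disutility of $N\setminus H$ is smaller under $\bo$ than under $\bo^*$. It follows that, at some timestep $k$, fewer agents outside $H$ disapprove $o_k$ than $o^*_k$.

Obtain $\bo'$ from $\bo^*$ by replacing $o^*_k$ with $o_k$, and let $H$ switch to $\rep{\bo'}$. By (C2), the new profile is clear with target $\bo'$, and the agents in $H$ are loyal in it. By (B1) and (B2), its outcome $\bz$ satisfies
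\[
\delta(\bz,\bo^*)\ge\delta(\bo,\bo^*)
\qquad\text{and}\qquad
\delta(\bz,\bo')\le\delta(\bo,\bo')=\delta(\bo,\bo^*)-1 .
\]
If $\delta(\bo,\bo^*)\ge2$, the first inequality gives $\bz\ne\bo'$. The new profile is then a failure, and the second inequality contradicts our choice. This proves (a).

Return to the chosen failure, and let $S$ be the nonempty set of agents who strictly prefer $\bo$ to $\bo^*$. Agents outside $H\cup S$ are indifferent, and $|S|<|H|$ because $o^*_k$ is the clear winner. Let $S$ switch to $\rep{\bo}$. The outcome is unchanged by (B2), and the profile remains clear with target $\bo^*$ by (C1). This gives (b).
\end{proof}

\subsection{Using an Idle Timestep}

The next lemma is the core of the proof, and the only step that uses anonymity.

\begin{lemma}\label{lem:grow}
Suppose that there is a failure on $U$, and let $t\in T\setminus U$. Then there is a failure on $U\cup\{t\}$ with more than $h(U)$ loyal agents.
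\end{lemma}
\begin{proof}
Let $h=h(U)$, and suppose for a contradiction that
\begin{equation}\label{eq:max}
\text{$\M_{U\cup\{t\}}$ returns the target of every clear profile with more than $h$ loyal agents.}
\end{equation}
Take $\bo^*,\bo,H,S$ as in Lemma~\ref{lem:normal}, and let $k$ be the timestep at which $\bo$ and $\bo^*$ differ. Let $\cD$ be that failure, extended by making $t$ idle. All outcomes below are those of $\M_{U\cup\{t\}}$. We write them as pairs $(\bz,y)$ with $\bz\in P^U$ and $y\in P$.

Let $b=\min(h-1,n-h)\ge|S|\ge1$. Fix $B\subseteq H$ with $|B|=b$, and let $R=H\setminus B\neq\varnothing$. For each $y\in P$, obtain $\cD^y$ from $\cD$ by letting $B$ report $\rep{\bo^*,y}$. By PO, the outcome on $\cD^y$ has the form $(\bz^y,y)$.

\medskip\noindent\emph{Step 1: every agent $j\notin H$ weakly prefers $\bz^y$ to $\bo^*$.}
In $\cD^y$, let $R\cup\{j\}$ switch to $\rep{\bo^*,y}$. The resulting profile is clear, has target $(\bo^*,y)$, and has $h+1$ loyal agents. By \eqref{eq:max}, its outcome is $(\bo^*,y)$. Now let $R$ return to its common report in $\cD$. By (B2), the outcome on $U$ is still $\bo^*$. Hence, $j$ can obtain $\bo^*$ on $U$ by misreporting in $\cD^y$. As she abstains at $t$ in $\cD^y$, the claim follows from SP.

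\medskip\noindent\emph{Step 2: $\bz^y$ differs from $\bo^*$ at $k$ and nowhere else.}
The members of $B$ have disutility $1$ in $\cD$, so $\bz^y\ne\bo^*$ by (B1). Applying Step~1 to a member of $S$ gives $\delta(\bz^y,\bo)\le1$. By (H1), it remains to show that $\delta(\bz^y,\bo^*)\le1$.

In $\cD$, let $H\cup S$ switch to $\rep{\bo,y}$. By (C2), this profile is clear with target $(\bo,y)$. It has more than $h$ loyal agents, so its outcome is $(\bo,y)$. We make three changes, applying (B2) each time.
\begin{itemize}
\item The set $S$ returns to its report in $\cD$. The outcome on $U$ remains $\bo$, and $y$ is still selected at $t$ by PO.
\item The set $B$ switches to $\rep{\bo^*,y}$. The outcome is now within distance $1$ of $(\bo^*,y)$.
\item The set $R$ returns to its report in $\cD$. The outcome on $U$ remains within distance $1$ of $\bo^*$.
\end{itemize}
The final profile is $\cD^y$, so $\delta(\bz^y,\bo^*)\le1$.

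\medskip\noindent\emph{Step 3: two groups of equal size.}
There are $m$ choices for $y$, but by Step~2 there are only $m-1$ possible values of $\bz^y$. Choose $x\ne y$ with $\bz^x=\bz^y$, and call this outcome $\bz$. By Step~1, the agents who strictly prefer $\bo^*$ to $\bz$ in $\cD$ are exactly those in $H$. Since $o^*_k$ is the clear winner, at most $h-1$ agents strictly prefer $\bz$, and all of them are outside $H$. We can therefore choose a set $G\subseteq N\setminus H$ of size $b$ that contains them. Agents outside $G\cup H$ are indifferent between $\bz$ and $\bo^*$.

Let $F(\bu;\bv)$ be the outcome when $G$ reports $\rep{\bu}$, the set $B$ reports $\rep{\bv}$, and everyone else reports as in $\cD$. Since $|G|=|B|$, anonymity gives $F(\bu;\bv)=F(\bv;\bu)$. For $c\in\{x,y\}$, start from $\cD^c$ and let first $G$ and then $B$ switch to $\rep{\bz,c}$. By (B2),
\begin{equation}\label{eq:agree}
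F\big((\bz,c);(\bo^*,c)\big)=F\big((\bz,c);(\bz,c)\big)=(\bz,c).
\end{equation}

\medskip\noindent\emph{Step 4: a tie between the two groups.}
Consider $F((\bz,x);(\bz,y))$. By \eqref{eq:agree}, each group can obtain disutility $1$ by copying the other. By (B1) and (H1), this outcome equals $\bz$ on $U$, and by PO it selects $x$ or $y$ at $t$. As $F$ is symmetric, we may exchange the names of $x$ and $y$ if necessary, and assume that $B$ wins the tie:
\begin{equation}\label{eq:tie}
F\big((\bz,x);(\bz,y)\big)=(\bz,y).
\end{equation}

Now consider $\bu=F((\bz,x);(\bo^*,y))$. Either group can obtain $(\bz,y)$, and hence disutility $1$, by switching to $\rep{\bz,y}$. For $G$ this follows from \eqref{eq:agree}, and for $B$ from \eqref{eq:tie}. By (B1) and (H2), $\bu$ is either $(\bz,y)$ or $(\bo^*,x)$.

In this profile, $(\bo^*,x)$ Pareto dominates $(\bz,y)$: the members of $G\cup B$ have disutility $1$ under both, the members of $R$ strictly prefer $(\bo^*,x)$, and everyone else is indifferent. Hence, $\bu=(\bo^*,x)$. On the other hand, \eqref{eq:agree} gives $F((\bz,x);(\bo^*,x))=(\bz,x)$. In this last profile the members of $B$ have disutility $1$, and by switching to $\rep{\bo^*,y}$ they obtain $\bu$, for which they have disutility $0$. This contradicts (B1).
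\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\M$ misses a clear winner on a profile with $n$ idle timesteps $t_1,\dots,t_n$, and let $U=T\setminus\{t_1,\dots,t_n\}$. An idle timestep has no clear winner, so the miss occurs in $U$. By Lemma~\ref{lem:ties}, there is a failure on $U$. Adding $t_1,\dots,t_n$ one at a time and applying Lemma~\ref{lem:grow}, we obtain $h(T)\ge n$. This contradicts PO.
\end{proof}

\section{Dropping the Auxiliary Assumptions}\label{sec:drop}

We now ask what remains true without anonymity or idle timesteps. Our tool is the following lemma. It identifies situations in which agents who lose at one timestep cannot trade that loss for a loss elsewhere.

\begin{lemma}\label{lem:notrade}
Let $\M$ be SP and PO, let $\bo=\M(\cD)$, and let $\bo'$ differ from $\bo$ only at timestep $k$. Let $G$ and $B\ne\varnothing$ be disjoint sets of agents such that all agents outside $G$ weakly prefer $\bo'$ to $\bo$, and all agents in $B$ do so strictly. Suppose that either
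\begin{enumerate}
\item[(i)] $G\cup B=N$, or
\item[(ii)] $m=2$ and some agent outside $G\cup B$ strictly prefers $\bo'$ to $\bo$.
\end{enumerate}
Then the outcome is still $\bo$ after $G$ switches to $\rep{\bo}$ and $B$ switches to $\rep{\bo'}$.
\end{lemma}
\begin{proof}
By PO, $G\ne\varnothing$. Let $G$ switch first, which preserves the outcome by (B2). Then let the members of $B$ switch one at a time. Suppose that the outcome is $\bo$ just before agent $i$ switches, and $\bz$ just after. Let $B'\subseteq B$ consist of $i$ and those who switched before her. We show that $\bz=\bo$.

We claim that the outcome is $\bo'$ if all of $G\cup B'$ reports $\rep{\bo'}$ and the others report as in $\cD$. If $G\cup B'=N$, this follows from PO. Otherwise, some agent outside $G\cup B'$ strictly prefers $\bo'$. In the profile just before $i$ switches, let $G\cup B'$ approve exactly $\{o_k,o'_k\}$ at $k$ and insist on $\bo$ elsewhere. The outcome is $\bo$ or $\bo'$ by (B2), and so it is $\bo'$ by PO. Another application of (B2) proves the claim.

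Thus, after $i$ has switched, $G$ can obtain $\bo'$, and $\delta(\bz,\bo)\le1$ by (B1). Also, $\delta(\bz,\bo')\le1$ by (B2) applied to $i$. By (H1), $\bz$ agrees with $\bo$ outside $k$. Moreover, $\bz\ne\bo'$, as otherwise $i$ would gain by switching. In case (ii), this leaves only $\bz=\bo$. In case (i), if $\bz\ne\bo$, then $\bo'$ Pareto dominates $\bz$: the members of $G$ are indifferent, all members of $B$ approve $o'_k$, and $i$ disapproves $z_k$. So again $\bz=\bo$.
\end{proof}

\subsection{Mechanisms That Are Not Anonymous}

For any positive weights on the agents, selecting a project with the least total weight of disapprovals at each timestep, with lexicographic tie-breaking, is SP and PO. We show that every SP and PO mechanism conceals such weights, possibly including zeros. For $w\in\mathbb{R}^N$ and $B\subseteq N$, write $w(B)=\sum_{i\in B}w_i$.

\begin{theorem}\label{thm:weights}
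There is a function $f$ with the following property. For every SP and PO mechanism $\M$, there are nonnegative weights $w$ with $w(N)=1$ and a set $X$ of at most $f(n)$ timesteps such that, on every profile and at every timestep $k\notin X$, the following holds: if agents of total weight greater than $1/2$ disapprove $p$ and approve a common project $q$, then $\M$ does not select $p$.
\end{theorem}
\begin{proof}
For $\varnothing\ne G\subsetneq N$ and $p\ne q$, the \emph{duel} $(k,G,p,q)$ is the profile in which $G$ insists on $p$ at $k$, the set $N\setminus G$ insists on $q$ at $k$, and all other timesteps are idle. We say that $G$ \emph{wins} it if $\M$ selects $p$ at $k$.

\medskip\noindent\emph{Claim.} Suppose that $\M$ selects $p$ at $k$ on some profile, and that the set $B$ of agents who disapprove $p$ and approve $q$ at $k$ is nonempty. Then $G=N\setminus B$ wins the duel $(k,G,p,q)$.

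\medskip
To see this, let $\bo$ be the outcome, and obtain $\bo'$ by selecting $q$ at $k$ instead. We have $G\neq\varnothing$ by PO. By Lemma~\ref{lem:notrade}(i), the outcome is $\bo$ when $G$ reports $\rep{\bo}$ and $B$ reports $\rep{\bo'}$. Now let $B$ abstain outside $k$. The outcome is $\bo$ or $\bo'$ by PO, and it is not $\bo'$ by (B1). Finally, let $G$ abstain outside $k$. By (B2), $p$ is still selected at $k$, which proves the claim.

It follows that if $G$ wins the duel $(k,G,p,q)$, then $\M$ selects $p$ at $k$ on every profile that coincides with the duel at timestep $k$. Otherwise it would select $q$ by PO, and the claim would show that $N\setminus G$ wins the same duel.

Call a family of subsets of $N$ \emph{light} if there is a nonempty list of its members, possibly with repetitions, such that each agent belongs to fewer than half of the listed sets. There are finitely many families, so for some $\Lambda=\Lambda(n)$ every light family has such a list of length at most $\Lambda$. Let $\mathcal{F}$ be the family of sets that win duels at $\Lambda$ or more different timesteps.

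Suppose that $\mathcal{F}$ is light, with list $G_1,\dots,G_r$, where $r\le\Lambda$. Choose duels won by $G_1,\dots,G_r$ at distinct timesteps, and combine them into one profile. Each $G_j$ gets its way at its timestep. Reversing all $r$ decisions strictly benefits every agent, contradicting PO.

Hence, $\mathcal{F}$ is not light. By the minimax theorem, there are nonnegative weights with $w(N)=1$ and $w(G)\ge1/2$ for all $G\in\mathcal{F}$. Indeed, otherwise some rational distribution over $\mathcal{F}$ would contain each agent with probability less than $1/2$, and clearing denominators would show that $\mathcal{F}$ is light.

Let $X$ be the set of timesteps at which some set outside $\mathcal{F}$ wins a duel. Then $|X|\le f(n):=2^n\Lambda$. If $k\notin X$ and $B$ is as in the claim, then $N\setminus B\in\mathcal{F}$, and so $w(B)\le1/2$.
\end{proof}

The $\lfloor(n-1)/2\rfloor$ lightest agents have total weight less than $1/2$. If they always insist on $p_1$ and all other agents always insist on $p_2$, they lose at all but $f(n)$ timesteps, however long the horizon is.

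\subsection{Profiles Without Idle Timesteps}

Some condition on idle timesteps is necessary in Theorem~\ref{thm:main}. Proofs of the next two results are in the appendix.

\begin{proposition}\label{prop:example}
For $n=7$, $m=2$ and every $\ell\ge2$, there is an anonymous, SP and PO mechanism that does not always select the clear winner.
\end{proposition}

With two projects, however, the number of exceptions is bounded independently of the horizon.

\begin{theorem}\label{thm:two}
Let $m=2$, and let $\M$ be anonymous, SP and PO. On every profile, $\M$ selects a project with the fewest disapprovals at all but at most $3^n$ timesteps.
\end{theorem}

\section{Price of Strategyproofness}\label{sec:price}

One may still hope to approximate \minmax{} by giving up efficiency, by randomizing, or by tolerating some gain from lying. We now allow all three.

\begin{definition}
A \emph{randomized mechanism} maps each profile to a distribution over outcomes. For $\rho\ge1$, it is \emph{$\rho$-SP} if an agent's expected disutility from reporting truthfully is always at most $\rho$ times her expected disutility from any misreport. It is \emph{$\alpha$-approximate} if, on every profile, each agent's expected disutility is at most $\alpha\cdot\mathrm{OPT}$, where $\mathrm{OPT}=\min_{\bo}\max_{i\in N}d(\bD_i,\bo)$.
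\end{definition}

A lower bound on $\alpha$ also applies to the expected maximum disutility, and to deterministic mechanisms.

\begin{theorem}\label{thm:price}
Let $n,m\ge2$.
\begin{enumerate}
\item[(a)] If $L$ is a positive integer and $\ell\ge\binom n2L^2+L$, then every $\rho$-SP and $\alpha$-approximate randomized mechanism satisfies
\[
\alpha\ge\frac{L}{L+n-2}\left(1+\frac{n-1}{2\rho}\right).
\]
\item[(b)] For every $\ell$, some lottery over deterministic SP mechanisms is $\frac{n+1}2$-approximate and always returns a \minsum{} outcome.
\end{enumerate}
Hence, the best ratio that $1$-SP mechanisms can guarantee over all horizons is exactly $\frac{n+1}{2}$.
\end{theorem}
\begin{proof}
(a) For each pair of agents $i<j$, create a \emph{block} of $L^2$ timesteps, arranged in an $L\times L$ grid. In this block, the \emph{lines} of $i$ are the rows and her \emph{side} is $\{p_1\}$. The lines of $j$ are the columns and her side is $P\setminus\{p_1\}$. Reserve $L$ \emph{extra} timesteps, and leave all remaining timesteps idle.

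For $r\in[L]$, let $\bD_i^r$ be the report in which $i$ disapproves her side on her $r$-th line in each of her blocks, and abstains everywhere else. Let $\bD_i^*$ be the report in which she disapproves her side throughout her blocks, disapproves all projects at the extra timesteps, and abstains everywhere else. For every outcome $\bo$,
\begin{equation}\label{eq:split}
d(\bD_i^*,\bo)=L+\sum_{r\in[L]}d(\bD_i^r,\bo).
\end{equation}

For $\theta\in[L]^N$, let $c_i(\theta)$ be the expected disutility of $i$ on the profile $(\bD_j^{\theta_j})_{j\in N}$. In each block the two chosen lines meet, and at that timestep every project is disapproved. Thus, $\sum_ic_i(\theta)\ge\binom n2$. By averaging, there are $i$ and $\theta_{-i}$ with
\[
\sum_{r\in[L]}c_i(r,\theta_{-i})\ge L\cdot\frac{n-1}2 .
\]
Consider the profile in which $i$ reports $\bD_i^*$ and each $j\ne i$ reports $\bD_j^{\theta_j}$. An agent $i$ whose true report is $\bD_i^r$ could misreport $\bD_i^*$. By $\rho$-SP, the outcome on this profile therefore has expected disutility at least $c_i(r,\theta_{-i})/\rho$ under $\bD_i^r$. By \eqref{eq:split}, its expected disutility under $\bD_i^*$ is at least $L(1+\frac{n-1}{2\rho})$.

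It remains to show that $\mathrm{OPT}\le L+n-2$ on this profile. Throughout the blocks of $i$, select a project she approves. In each other block, select a project nobody disapproves, except where the two lines meet. Then $i$ has disutility $L$, from the extra timesteps. Each $j\ne i$ incurs $L$ in her block with $i$, and at most $1$ in each of her other $n-2$ blocks.

(b) Draw a uniformly random permutation $\pi$ of $N$, and give agent $i$ weight $1+3^{-\pi(i)}$. At each timestep, select a project with the least total weight of disapprovals, breaking ties lexicographically. The perturbations sum to less than $1$, so this project also has the fewest disapprovals. For fixed $\pi$, the mechanism is SP: if $i$ disapproves the selected project $p$ and approves $q$, then her truthful report already favors $q$ over $p$ as much as possible.

Fix an agent $i$ and a \minmax{} outcome, and let $Z_k$ be the set of agents who disapprove its project at timestep $k$. We claim that $i$ disapproves the project selected at $k$ with probability at most
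\[
|Z_k\cap\{i\}|+\tfrac12\,|Z_k\setminus\{i\}| .
\]
This is trivial if $i\in Z_k$ or $|Z_k|\ge2$. If $Z_k=\varnothing$, nobody disapproves the selected project. If $Z_k=\{j\}$ with $j\ne i$, then $i$ can disapprove the selected project only if she is lighter than $j$, which has probability $1/2$. Summing over $k$ bounds her expected disutility by $\mathrm{OPT}+\frac{n-1}2\mathrm{OPT}$.
\end{proof}

Without incentive constraints, an $m$-approximation of \minmax{} can be computed in polynomial time \cite{ENT25}. With two projects, strategyproofness thus raises the achievable ratio from at most $2$ to $\Theta(n)$. Moreover, \greedy{} is $n$-approximate, since its total disutility is at most $n\cdot\mathrm{OPT}$. It is therefore within a factor of $2$ of the best strategyproof guarantee even for the egalitarian objective.

\section{Conclusion}

We showed that, for deterministic mechanisms that ignore idle timesteps, anonymity, strategyproofness and Pareto optimality determine the decision at every timestep that has a clear winner. Without anonymity or the condition on idle timesteps, a fixed weighted majority still prevails at all but boundedly many timesteps. We also determined the optimal strategyproof approximation of \minmax{} in terms of the largest expected disutility, and found that it is attained by breaking the ties of \minsum{} at random.

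Several questions remain. For $m\ge3$, Corollary~\ref{cor:main} says nothing about timesteps at which several projects share the fewest disapprovals. We do not know whether a mechanism that is not online must select one of these projects. We also do not know whether Theorem~\ref{thm:two} extends to more projects, or whether Theorem~\ref{thm:main} extends to randomized mechanisms that are efficient ex ante.

\appendix
\begin{center}
\Large\textbf{Appendix}
\end{center}

\section{Omitted Proofs in Section~\ref{sec:drop}}

\subsection{Proof of Proposition~\ref{prop:example}}

Let $\mathbf{Z}$ be the report that abstains at timestep $1$ and insists on $p_1$ at all later timesteps. Call a profile \emph{exceptional} if four agents report $\mathbf{Z}$ and, at timestep $1$, one of the other agents insists on $p_1$ while two insist on $p_2$. Let $\M$ agree with \greedy{} (with ties going to $p_1$), except that it selects $p_1$ at timestep $1$ of each exceptional profile. Then $\M$ is anonymous, and it misses the clear winner on these profiles.

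For PO, it suffices to check exceptional profiles, where the outcome is $(p_1,\dots,p_1)$. Any change after timestep $1$ hurts the agents who report $\mathbf{Z}$. A change at timestep $1$ alone hurts the agent who insists on $p_1$ there.

For SP, note that no misreport can improve the decision of \greedy{} at any timestep. It therefore suffices to consider timestep $1$, and an agent who truthfully insists on one of the two projects there.

Suppose that she insists on $p_1$, but $p_2$ is selected. Then $p_2$ leads by at least two among the other agents, so she can obtain $p_1$ only by making the profile exceptional. In an exceptional profile $p_2$ leads by exactly one, so her misreport must still insist on $p_1$ at timestep $1$. But then the truthful profile is exceptional too, a contradiction.

Suppose that she insists on $p_2$, that $p_1$ is selected, and that a misreport yields $p_2$. Then \greedy{} selects $p_2$ after the misreport, and hence also on the truthful profile. The truthful profile must therefore be exceptional. The other agents are then tied at timestep $1$, so her misreport must still insist on $p_2$ there. But then the profile remains exceptional and $p_1$ is selected, a contradiction. \qed

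\subsection{Proof of Theorem~\ref{thm:two}}

Fix a profile $\cD$ with outcome $\bo$. To each timestep at which $\M$ misses the clear winner, associate the pair $(G,C)$, where $G$ is the set of agents who insist on the selected project and $C$ is the set of those who insist on the other one. Then $|C|>|G|$, and $G\ne\varnothing$ by PO. There are at most $3^n$ pairs of disjoint sets, so it suffices to show that no two such timesteps $k$ and $a$ have the same pair.

Suppose that they do. We denote an outcome that agrees with $\bo$ outside $\{k,a\}$ by two bits, for $k$ and $a$ respectively, where $1$ stands for the project selected by $\bo$. Thus, $\bo=11$. Choose $B\subsetneq C$ with $|B|=|G|$. Let $F(\bu;\bv)$ be the outcome when $G$ reports $\rep{\bu}$, the set $B$ reports $\rep{\bv}$, and everyone else reports as in $\cD$. By anonymity, $F$ is symmetric. By Lemma~\ref{lem:notrade}(ii),
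\[
F(11;01)=F(11;10)=11 .
\]
Next, in $\cD$, let $G$ abstain at $a$ and insist on $\bo$ elsewhere. The outcome is $11$ or $10$ by (B2), and so it is $10$ by PO. Applying Lemma~\ref{lem:notrade}(ii) to this profile, with $\bo'=00$, gives
\[
F(10;00)=10 .
\]

Finally, consider $F(10;01)$. The group $G$ can obtain $F(11;01)=11$, and the group $B$ can obtain $F(10;11)=F(11;10)=11$. By (B1) and (H2), $F(10;01)$ is $11$ or $00$. In this profile, $00$ Pareto dominates $11$, since the members of $C\setminus B$ strictly prefer it and everyone else is indifferent. Hence, $F(10;01)=00$. But then, in the profile that defines $F(10;00)$, the members of $B$ reduce their disutility from $1$ to $0$ by switching to $\rep{01}$. This contradicts (B1). \qed

\end{document}
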